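# The Regret of Submodular Follow-the-Perturbed-Leader

Claude

*Autonomous unpublished manuscript*

## Abstract

Hazan and Kale gave two full information algorithms for online submodular minimization: a gradient method with the optimal regret $O(\sqrt{nT})$, and a perturbed leader with uniform noise, for which they proved $O(n\sqrt T)$. We show that the second bound is tight up to logarithmic factors, however the algorithm is tuned. The cause is the edge of the noise distribution, and varying that edge produces every exponent of $n$ in $(1/2,1]$. Exponential noise removes the loss. Suitably placed, it gives a polynomial time algorithm with the minimax regret $O(\sqrt{T\log|\mathcal L|})$ on every finite distributive lattice $\mathcal L$.

**Keywords:** submodular minimization, perturbed leader, regret lower bounds, distributive lattices

## 1. Introduction

A simple way to make repeated decisions under uncertainty is to add noise to the past costs and take the decision that then looks best. This method, *follow-the-perturbed-leader* (Hannan, 1957; Kalai and Vempala, 2005), needs only an offline optimization routine. For linear costs on the subsets of $n$ elements, the shape of the noise hardly matters: uniform, triangular and Laplace noise all give the optimal regret $O(\sqrt{nT})$ over $T$ rounds.

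Hazan and Kale (2012) applied the method to submodular costs. In their motivating example, a manufacturer repeatedly decides which of $n$ products to make, under economies of scale. Their combinatorial algorithm gives each product a uniformly random fictitious price and then optimizes against the past. They bound its regret by $O(n\sqrt T)$, while their second algorithm, a gradient method, attains $O(\sqrt{nT})$. They point out one advantage of the first algorithm: it also runs on distributive lattices, which arise when some products require others.

Is the extra factor $\sqrt n$ a defect of the analysis or of the algorithm? There is good reason to suspect the analysis. The factor comes from a union bound over the elements, which ignores submodularity. Moreover, a bounded submodular function has subgradients of bounded $\ell_1$ norm, just as a bounded linear function does.

We show that the defect is in the algorithm. For every scale of the uniform noise, some fixed sequence of submodular costs forces regret $\tilde\Omega(\min\{T,n\sqrt T\})$. More generally, consider a noise density proportional to the $(\gamma-1)$-th power of the distance to the edge of its support. The best tuning then has regret $\tilde\Theta(\min\{T,n^{(1+1/\gamma)/2}\sqrt T\})$. Triangular noise, for example, gives $n^{3/4}\sqrt T$.

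The lower bound rests on the following effect. Among $n$ uniform samples, a few lie very close to an endpoint. A submodular cost can act on those elements without knowing which they are, so a block of elements can imitate one variable that is hardly perturbed at all. Such a variable is easy to fool once. The difficulty is to fool it again, because a nonlinear submodular cost cannot be cancelled by later submodular costs. We overcome this with a recursive construction.

We then repair the algorithm. With Laplace noise its regret is $O(\sqrt{nT})$. On a general distributive lattice, we put exponential noise on the boundary of the chosen set. One submodular minimization per round then matches, up to constants, the guarantees of exponential weights run on the whole lattice.

### 1.1 Related Work

Perturbed leaders for nonlinear costs have also been analyzed by Suggala and Netrapalli (2020) and Abernethy et al. (2019). Cohen and Hazan (2015) prove a lower bound for Gaussian perturbations with linear costs on a structured decision set. The tail of the noise is known to matter in the analysis of bandit algorithms (Abernethy et al., 2015; Li and Tewari, 2017). We know of no earlier lower bound for the algorithm of Hazan and Kale beyond the $\Omega(\sqrt{nT})$ that holds for all algorithms. Our recursion is similar in spirit to the parametric minimum cut instances with many breakpoints of Carstensen (1983).

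For the lattice of ideals of an $n$-element poset, the gradient method of Yokoyama et al. (2024) has regret $O(\sqrt{nT})$. Exponential weights has regret $O(\sqrt{T\log|\mathcal L|})$ (see Cesa-Bianchi and Lugosi, 2006). This can be much smaller, since $\log|\mathcal L|$ is of order $\log n$ for a chain and $\sqrt n$ for a square grid. However, even its first round requires a uniformly random ideal, and sampling one is as hard as approximately counting independent sets in bipartite graphs (Dyer et al., 2004).

Sakaue and Yoshida (2026) give small-loss bounds for submodular costs in random order. Sakaue (2026) gives adversarial small-loss bounds for convex costs. Applied to the Lovász extension, his theorem already yields our small-loss rate on the lattice of all subsets. His bound is governed by a mean width, which in the natural coordinates is $\Omega(\sqrt n)$ for every poset, whereas ours is governed by $\log|\mathcal L|$.

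Our upper bounds translate the noise vector, as Kalai and Vempala (2005) do. Related translations are used for private minimum cuts by Dalirrooyfard et al. (2023) and Chandra et al. (2024). The comparison between a maximum random weight and the logarithm of the size of a set family appears in Barvinok and Samorodnitsky (2007).

## 2. Preliminaries and Problem Statement

This section fixes notation, states the results, and records two tools.

### 2.1 Submodular Functions and Lattices

Let $P$ be a poset with $n\ge1$ elements, and let $\mathcal L$ be the family of its *ideals*, or downward closed subsets. Every finite distributive lattice with at least two members has this form. When $P$ is an antichain, $\mathcal L=2^{[n]}$.

A function $f:\mathcal L\to\mathbb R$ is *submodular* if
$$f(S\cup U)+f(S\cap U)\le f(S)+f(U)\qquad\text{for all }S,U\in\mathcal L,$$
and *modular* if equality always holds. Given $P$ and a value oracle, a submodular function can be minimized over $\mathcal L$ in strongly polynomial time (Schrijver, 2000). We count arithmetic operations and samples of real random variables at unit cost. For a vector $a$ and a set $Z$, we write $a(Z)=\sum_{i\in Z}a_i$.

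### 2.2 The Perturbed Leader

Submodular costs $f_1,\dots,f_T:\mathcal L\to[0,1]$ are fixed in advance. In round $t$ the learner picks $S_t\in\mathcal L$ with oracle access to the earlier costs. We write
$$\mathrm{OPT}=\min_{S\in\mathcal L}\sum_{t=1}^Tf_t(S),\qquad \mathrm{Regret}_T=\sum_{t=1}^Tf_t(S_t)-\mathrm{OPT}.$$
Given a random function $R:\mathcal L\to\mathbb R$, the *perturbed leader* $S_t$ minimizes
$$\Phi_t=R+f_1+\dots+f_{t-1}.$$
For all the perturbations below, this minimizer is almost surely unique.

> **Algorithm 1** Perturbed Leader with Bounded Noise
>
> 1. Input: a scale $\sigma>0$ and a shape $\gamma\ge1$.
> 2. Draw $r_1,\dots,r_n$ independently with density $\frac{\gamma}{2\sigma}(1-|x|/\sigma)^{\gamma-1}$ on $[-\sigma,\sigma]$. Set $R(S)=r(S)$.
> 3. In round $t$, play the minimizer of $\Phi_t$ over $2^{[n]}$.

The case $\gamma=1$ is the combinatorial algorithm of Hazan and Kale, with costs rescaled to $[0,1]$. Let $W_\gamma(n,T,\sigma)$ be the supremum of the expected regret of Algorithm 1 over all cost sequences. Expected regret depends only on the law of each $S_t$, so our regret bounds also hold if the noise is redrawn in every round.

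### 2.3 Statement of Main Results

The first theorem determines the regret of Algorithm 1 at every scale.

**Theorem 1** *For each $\gamma\ge1$ there are constants $c,C>0$ such that, for all $n\ge1$, $T\ge2$ and $\sigma>0$,*
$$\frac{c}{\log^9T}\,\Psi\;\le\;W_\gamma(n,T,\sigma)\;\le\;C\,\Psi,\qquad\text{where }\ \Psi=\min\Big\{T,\;n\sigma+\frac{n^{1/\gamma}T}{\sigma}\Big\}.$$
*Hence, up to a factor $O(\log^9T)$, the best scale gives regret $\min\{T,\,n^{(1+1/\gamma)/2}\sqrt T\}$. For uniform noise this is $\min\{T,n\sqrt T\}$.*

A different perturbation is optimal on every lattice.

**Theorem 2** *For every poset there is a perturbed leader algorithm, using one submodular minimization per round, with*
$$\mathbf E[\mathrm{Regret}_T]\le8\sqrt{T\ln|\mathcal L|}.$$
*Given a bound $\Lambda\ge\mathrm{OPT}$, it can be tuned so that $\mathbf E[\mathrm{Regret}_T]\le16\sqrt{\Lambda\ln|\mathcal L|}+64\ln|\mathcal L|$. When $\mathcal L=2^{[n]}$, it is Algorithm 1 with the $r_i$ drawn from a Laplace distribution.*

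**Theorem 3** *For every poset and every algorithm, some sequence of modular costs forces expected regret at least $\frac14\min\{T,\sqrt{T\log_6|\mathcal L|}\}$.*

### 2.4 Overshoots and Boundary Weights

For real functions $G,f$ on a finite set, define the *overshoot*
$$\mathrm{ov}(G,f)=\min_{S\in\arg\min G}f(S)+\min G-\min(G+f)\;\ge\;0.\tag{1}$$
It measures how far the old leader falls behind when $f$ is added. The *total overshoot* of a sequence $f_1,f_2,\dots$ *from* $G$ is $\sum_t\mathrm{ov}(G+f_1+\dots+f_{t-1},f_t)$.

Adding constants to $G$ or $f$ does not change (1). Neither does restricting the domain to a subset that contains all minimizers of $G$ and of $G+f$.

The next lemma is a two-sided form of the be-the-leader argument of Kalai and Vempala (2005).

**Lemma 4** *Let $\mathrm{Ov}$ be the total overshoot of $f_1,\dots,f_T$ from $R$, and let $S^*$ attain $\mathrm{OPT}$. If the leaders $S_1,\dots,S_{T+1}$ are unique, then*
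$$\mathrm{Ov}\;\le\;\mathrm{Regret}_T\;\le\;\sum_{t=1}^Tf_t(S_t)\,\mathbf 1[S_t\ne S_{t+1}]+R(S^*)-R(S_1).$$

Write $\max(Z)$ and $\min(Z)$ for the sets of maximal and minimal elements of $Z\subseteq P$. The *boundary* of an ideal $S$ is
$$\partial S=\max(S)\cup\min(P\setminus S).$$
When $\mathcal L=2^{[n]}$, we always have $\partial S=[n]$. In that case the following lemma is a form of the $\ell_1$ subgradient bound of Jegelka and Bilmes (2011).

**Lemma 5** *Let $f:\mathcal L\to[0,\infty)$ be submodular and let $S\in\mathcal L$. There are nonnegative weights $a$ on $\partial S$ with $a(\partial S)\le2f(S)$ such that*
$$f(S)\le f(U)+a\big(\partial S\cap(S\triangle U)\big)\qquad\text{for all }U\in\mathcal L.$$

Both lemmas are proved in the appendix.

## 3. Bounded Perturbations

In this section we prove Theorem 1. We abbreviate $W_\gamma(n,T,\sigma)$ to $W$, and implied constants may depend on $\gamma$.

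### 3.1 Upper Bound on Regret

**Lemma 6** *In Algorithm 1, $\Pr[S_t\ne S_{t+1}]=O(n^{1/\gamma}/\sigma)$.*

**Proof** Let $\rho$ be the density of $r$, and let $D_S$ be the set of noise vectors for which $S_t=S$. Take the weights $a$ of Lemma 5 for $f_t$ and $S$. Put $g_i=-a_i$ for $i\in S$ and $g_i=a_i$ otherwise.

Replacing $r$ by $r+g$ raises $R(U)-R(S)$ by $a(S\triangle U)$, which is at least $\max\{0,f_t(S)-f_t(U)\}$. So for $r\in D_S$, the noise $r+g$ gives $S_t=S_{t+1}=S$. Therefore
$$\Pr[S_t=S_{t+1}=S]\ge\int_{D_S}\rho(r+g)\,dr.$$
Let $\delta=\min_i(\sigma-|r_i|)$. If $\delta>2$, then
$$\frac{\rho(r+g)}{\rho(r)}\ge\prod_i(1-a_i/\delta)^{\gamma-1}\ge(1-2/\delta)^{\gamma-1}.$$
Summing over $S$ gives $\Pr[S_t=S_{t+1}]\ge\mathbf E\big[\mathbf 1[\delta>2]\,(1-2/\delta)^{\gamma-1}\big]$.

A union bound gives $\Pr[\delta\le x]\le n(x/\sigma)^\gamma$. For $\gamma=1$, the probability of a change is thus at most $2n/\sigma$. For $\gamma>1$, Bernoulli's inequality bounds it by
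$$\mathbf E\Big[\frac{2\gamma}\delta\Big]\le\frac{2\gamma}{\sigma}\int_0^\infty\min\{1,ny^{-\gamma}\}\,dy=\frac{2\gamma^2}{\gamma-1}\cdot\frac{n^{1/\gamma}}{\sigma}.\qquad\blacksquare$$

Since $R(S^*)-R(S_1)\le n\sigma$ and the regret is at most $T$, Lemmas 4 and 6 give the upper bound of Theorem 1.

If all costs are modular, the elements decouple. The coefficients of each cost have $\ell_1$ norm at most $1$, so the probability of a change is at most $\gamma/(2\sigma)$. A matching lower bound must therefore use nonlinear costs.

### 3.2 Two Elementary Lower Bounds

**Lemma 7** *For $T\ge2$,*
$$W\ge2^{-\gamma-1}\min\{T,n\sigma/2\}\qquad\text{and}\qquad W\ge\frac T{32}\min\{1,1/\sigma\}.$$

**Proof** For the first bound, let $f_t(S)=|S|/n$ in every round, so that $\mathrm{OPT}=0$. While $t-1\le n\sigma/2$, the leader contains every $i$ with $r_i<-\sigma/2$. Each $i$ satisfies this with probability $2^{-\gamma-1}$.

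For the second, let $x=\mathbf 1[1\in S]$ and use the costs $x/2,\,1-x,\,x,\,1-x,\,x,\dots$. If $|r_1|\le1/4$, every round after the first has overshoot at least $1/4$. This event has probability at least $\min\{1,1/(4\sigma)\}$. Apply Lemma 4. ∎

### 3.3 Fooling the Leader with Monotone Costs

We first work in an abstract model. There is a finite set of *switches* $V=V^+\sqcup V^-$, each positive or negative. A *state* is a pair $(A,B)$ with $A\subseteq V^+$ and $B\subseteq V^-$, listing the switches that are on. In Section 3.4, a positive switch will record that $S$ meets a block of elements, and a negative switch that $S$ omits part of a block.

**Definition 8** *A **toll** is a function $h$ from states to $[0,1]$ that is nondecreasing in $A$ and in $B$, and satisfies*
$$h(A\cup A',B\cap B')+h(A\cap A',B\cup B')\le h(A,B)+h(A',B').\tag{2}$$

Condition (2) says that $h$ is submodular in the set $A\cup(V^-\setminus B)$. Equivalently, its second differences are nonpositive for two distinct switches of the same sign, and nonnegative for two switches of opposite signs.

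Each switch carries a reward for being on, which the adversary knows only up to a factor of four.

**Definition 9** *A **program** of length $\tau$ and value $\omega$ consists of a set $V$ of switches, nominal rewards $E_v>0$, and a random sequence of $\tau$ tolls, with the following property. For every vector $e$ with $E_v<e_v<4E_v$ for all $v$, the expected total overshoot of the sequence from*
$$G_e(A,B)=-e(A\cup B)$$
*is at least $\omega$.*

Tolls are monotone, so no later toll can refund an earlier one. The next lemma provides a substitute: a toll can be made to vanish once two auxiliary switches are turned off.

**Lemma 10** *Let $h$ be a toll on $V$. Add one positive and one negative switch, with indicators $z$ and $w$ respectively. Define*
$$H(A,B,z,w)=\begin{cases}h(A,B)+1&\text{if }z=1,\ w=1,\\ h(V^+,B)&\text{if }z=1,\ w=0,\\ h(A,V^-)&\text{if }z=0,\ w=1,\\ 0&\text{if }z=0,\ w=0.\end{cases}$$
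*Then $H/2$ is a toll.*

**Proof** Since $h$ is monotone with values in $[0,1]$, the function $H$ is monotone with values in $[0,2]$. Second differences within $V$ have the required signs, because each case is a constant or is obtained from $h$ by fixing some switches or adding a constant.

Consider $z$ and a switch $v\in V^+$. If $w=0$, then $H$ does not depend on $v$. If $w=1$, turning on $z$ replaces the increment of $v$ in $h$ at $(A,V^-)$ by its increment at $(A,B)$. By (2), the latter is no larger.

Consider $z$ and a switch $v\in V^-$. The increment of $v$ is zero when $z=0$ and nonnegative when $z=1$, as required. Pairs consisting of $w$ and a switch of $V$ are symmetric to these two cases.

Finally, the second difference in $z$ and $w$ is
$$h(A,B)+1-h(V^+,B)-h(A,V^-).$$
This is nonnegative, by (2) with $(A',B')=(V^+,V^-)$ and the bound $h(V^+,V^-)\le1$. ∎

**Lemma 11** *Given a program of length $\tau$ and value $\omega$, and an integer $b\ge1$, there is a program of length $9b\tau$ and value $b\omega/2$. It has the old switches, with their nominal rewards halved, and $2b$ new switches of nominal reward $\tau$.*

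**Proof** Let $h_1,\dots,h_\tau$ be the old tolls. Add positive switches $z_1,\dots,z_b$ and negative switches $w_1,\dots,w_b$, which we identify with their indicators. The new program has $b$ stages. Stage $i$ first plays the $\tau$ tolls obtained from $h_1,\dots,h_\tau$ by Lemma 10 with $(z,w)=(z_i,w_i)$. It then plays $8\tau$ copies of $(z_i+w_i)/2$.

Fix an admissible reward vector $e$. Consider $G_e$ plus the tolls played so far, just before or just after one of the first $\tau$ rounds of stage $i$. Every minimizer has two properties.

- For $j<i$, we have $z_j=w_j=0$. Turning off either switch saves $4\tau$ from the end of stage $j$, increases no toll, and forfeits a reward smaller than $4\tau$.
- For $j\ge i$, we have $z_j=w_j=1$. At most $\tau$ of the tolls so far depend on either switch, and its reward exceeds $\tau$.

On states with these properties, all tolls of earlier stages vanish, and the current tolls equal $(h_t+1)/2$. Up to a constant, the accumulated function after $t$ rounds of the stage is therefore
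$$\tfrac12\big(G_{2e}+h_1+\dots+h_t\big)$$
on the old switches. On those switches, $2e$ is admissible for the old program. So each stage has expected overshoot at least $\omega/2$. ∎

A switch with a small reward will need a large block of elements. We thus want a program with a large value and a small $\sum_v1/E_v$. Each use of Lemma 11 loses a constant factor in value per round, so we keep the number of uses small by squaring the number of repetitions each time.

**Lemma 12** *Let $k\ge1$ and $\tau_0\ge5$ be integers, and let $N$ be a power of two with $1\le N\le2^{2^k-1}$. There is a program of length $\tau=9^kN\tau_0$ and value $N/2^{k+1}$ such that*
$$\max_vE_v\le\tau\qquad\text{and}\qquad\sum_v\frac1{E_v}\le\frac{2^{k+3}}{\tau_0}.$$

**Proof** Start with one positive switch $z$ of nominal reward $\tau_0/5$. Draw $\theta$ uniformly from $[0,1)$. Play $\theta z$, followed by $\tau_0-1$ copies of $z$.

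The difference between the on and off states starts at $-e<0$. It ends positive, because $e<4\tau_0/5\le\tau_0-1$. In the round where it first becomes nonnegative, the overshoot is the fractional part of $\theta-e$. So this is a program of length $\tau_0$ and value $1/2$.

Let $N_j=\min\{2^{2^j-1},N\}$, so that $N_0=1$ and $N_k=N$. The ratio $b_j=N_{j+1}/N_j$ is an integer and is at most $2N_j$. Apply Lemma 11 with $b=b_j$ for $j=0,\dots,k-1$. The length before step $j$ is $9^jN_j\tau_0$, and the final length and value are as claimed.

Step $j$ creates at most $4N_j$ switches. Their nominal reward is $9^jN_j\tau_0\le\tau$, and it is later halved $k-1-j$ times. Hence
$$\sum_v\frac1{E_v}\le\frac{5\cdot2^k}{\tau_0}+\sum_{j\ge0}\frac{2^{k+1}}{18^j\,\tau_0}\le\frac{2^{k+3}}{\tau_0}.\qquad\blacksquare$$

### 3.4 From Programs to Submodular Costs

We now build the switches out of blocks of elements, with the edge of the noise supplying the rewards. We also add a binary counter, which lets us run a program of length at most $\sigma$ many times.

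**Lemma 13** *Consider a program of length $\tau\le\sigma$ and value $\omega$, with $E_v\le\sigma$ for all $v$. Let $K\ge12\ln(4|V|)$, let $m\ge1$ be an integer, and put*
$$s_v=\Big\lceil2(\gamma+1)K\Big(\frac{\sigma K}{2E_v}\Big)^{\gamma}\Big\rceil,\qquad s=\sum_vs_v.$$
*If $n\ge s+2m$ and $T\ge2s\sigma+14m2^m\sigma$, then $W\ge2^{m-1}\omega$.*

**Proof** Note that $\sigma\ge\tau\ge1$. The costs will ignore surplus elements, and surplus rounds will have cost zero. We use the following fact twice. A modular function whose coefficients have $\ell_1$ norm at most $Z$ is, up to an additive constant, a sum of $\lceil Z\rceil$ modular costs with values in $[0,1]$.

*Step 1: the rewards.* Give each switch $v$ its own block $Q_v$ of $s_v$ elements, and set $d_v=2E_v/K\le\sigma$. For $i\in Q_v$, make the following definitions.

- If $v$ is positive, $S$ *uses* $i$ when $i\in S$, and $\delta_i=\sigma+r_i$.
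- If $v$ is negative, $S$ *uses* $i$ when $i\notin S$, and $\delta_i=\sigma-r_i$.

Switch $v$ is on when $S$ uses some element of $Q_v$. This defines a state $(A(S),B(S))$.

The sequence opens with at most $\lceil s\sigma\rceil\le2s\sigma$ modular costs which, up to a constant, charge $\sigma-d_v$ for each used element of $Q_v$. Together with the noise on the blocks, they contribute
$$\text{constant}+\sum_v\ \sum_{i\in Q_v\text{ used}}(\delta_i-d_v).\tag{3}$$

Let $e_v=\sum_{i\in Q_v}(d_v-\delta_i)^+$. For $0\le x\le\sigma$ we have $\Pr[\delta_i\le x]=\frac12(x/\sigma)^\gamma$. So the independent variables $(1-\delta_i/d_v)^+\in[0,1]$ have mean $(d_v/\sigma)^\gamma/(2\gamma+2)$, and their sum $e_v/d_v$ has mean $\mu\in[K,K+1]$.

By the Chernoff bound, $|e_v/d_v-\mu|<\mu/2$ except with probability at most $2\exp(-K/12)$. In that case $K/2<e_v/d_v<2K$. Hence, with probability at least $1/2$,
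$$E_v<e_v<4E_v\qquad\text{for all }v.\tag{4}$$
On this event, the minimum of (3) over all sets with a given state $(A,B)$ is $G_e(A,B)$ plus a constant.

*Step 2: the counter.* Take $m$ further pairs of elements $Y_j=\{y_{j,0},y_{j,1}\}$, for $0\le j<m$, and let $Y$ be their union. Encode an integer $u=\sum_ju_j2^j<2^m$ by the set $C_u=\{y_{j,u_j}:0\le j<m\}$. Define
$$A_u(S)=\begin{cases}A(S)&\text{if }S\cap Y\subseteq C_u,\\V^+&\text{otherwise,}\end{cases}\qquad B_u(S)=\begin{cases}B(S)&\text{if }C_u\subseteq S,\\V^-&\text{otherwise.}\end{cases}$$
Draw the tolls $h_1,\dots,h_\tau$ independently of the noise, and let
$$f_{u,t}(S)=h_t\big(A_u(S),B_u(S)\big).$$
For any sets $S$ and $U$,
$$A_u(S\cup U)=A_u(S)\cup A_u(U),\qquad B_u(S\cup U)\subseteq B_u(S)\cap B_u(U),$$
$$A_u(S\cap U)\subseteq A_u(S)\cap A_u(U),\qquad B_u(S\cap U)=B_u(S)\cup B_u(U).$$
Together with (2) and the monotonicity of $h_t$, these relations show that $f_{u,t}$ is submodular.

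To hold the counter at $u$, we use the modular function
$$c_u(S)=\sum_{j=0}^{m-1}(2^j+2)\,\sigma\,\big|Y_j\cap(S\triangle C_u)\big|.$$
After the opening rounds, run phases $u=0,\dots,2^m-1$. Phase $u$ first plays modular costs that sum to $c_u-c_{u-1}$ plus a constant, where $c_{-1}=0$. It then plays $f_{u,1},\dots,f_{u,\tau}$.

Bit $j$ is set or changed $2^{m-j}$ times, and each time takes at most $\lceil4(2^j+2)\sigma\rceil\le13\cdot2^j\sigma$ rounds. The phases therefore take at most $13m2^m\sigma+2^m\tau\le14m2^m\sigma$ rounds in all.

*Step 3: the leader follows the counter.* We claim that just before and just after each cost $f_{u,t}$, every leader satisfies $S\cap Y=C_u$. Suppose $S$ does not, and let $S'=(S\setminus Y)\cup C_u$. Call an element of $Y\cap(S\triangle C_u)$ *wrong*. We compare the accumulated costs of $S'$ and $S$.

The terms (3) are equal for the two sets. By monotonicity, each current cost $f_{u,t'}$ is no larger at $S'$ than at $S$.

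Now take $u'<u$, and let $j$ be the most significant bit in which $u'$ and $u$ differ. A set that agrees with $C_u$ on $Y_j$ contains an element of $Y\setminus C_{u'}$ and omits an element of $C_{u'}$. On every such set, $f_{u',t'}$ takes the value $h_{t'}(V^+,V^-)$. So these costs distinguish $S'$ from $S$ only if $Y_j$ has a wrong element.

At most $2^j$ values of $u'$ correspond to a given $j$. In passing from $S$ to $S'$, a wrong element of $Y_j$ therefore accounts for an increase of at most $2^j\tau\le2^j\sigma$ in the earlier costs $f_{u',t'}$, and at most $\sigma$ in the noise. It also accounts for a decrease of $(2^j+2)\sigma$ in $c_u$. So $S'$ is strictly better than $S$, which proves the claim.

*Step 4: the overshoot.* By Step 3, the overshoot of $f_{u,t}$ may be computed on the sets with $S\cap Y=C_u$. On these sets the counter terms and the costs $f_{u',t'}$ with $u'<u$ are constant, and $f_{u,t}(S)=h_t(A(S),B(S))$.

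Suppose (4) holds. The current costs depend only on the state, so minimizing first over the sets with a given state changes none of the three terms in (1). By Step 1, the overshoots of $f_{u,1},\dots,f_{u,\tau}$ then sum to the total overshoot of the program from $G_e$.

All other overshoots are nonnegative, so the expected total is at least $\frac12\cdot2^m\omega$. Some fixed outcome of the random tolls does at least as well, and Lemma 4 completes the proof. ∎

### 3.5 Lower Bound on Regret

**Proof of the lower bound in Theorem 1** Let $\ell=\log_2T$. In view of the first bound of Lemma 7, it suffices to prove
$$W=\Omega\big(\ell^{-9}\,T\min\{1,n^{1/\gamma}/\sigma\}\big).\tag{5}$$
Set
$$k=\lceil\log_2(\ell+1)\rceil,\qquad K=12\ln(4T),\qquad\tau_0=\max\Big\{5,\ \Big\lceil2^{k+2}\sigma K\Big(\frac{6(\gamma+1)K}{n}\Big)^{1/\gamma}\Big\rceil\Big\}.$$
Since $2^k\le4\ell$, we have $18^k=O(\ell^5)$ and $\tau_0=O(\ell^3\max\{1,\sigma/n^{1/\gamma}\})$. So (5) holds whenever
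$$W\ge\frac{T}{448\,\ell\,18^k\tau_0}.\tag{6}$$

Lemma 7 settles three cases. If $n\sigma>T/2$, its first bound gives (5). If $n<28\ell$, its second bound gives (5). If $\sigma<9^k\tau_0$, its second bound gives (6). We may therefore assume
$$n\sigma\le T/2,\qquad n\ge28\ell,\qquad\sigma\ge9^k\tau_0.$$

Let $N$ be the largest power of two with $9^kN\tau_0\le\sigma$. Then $1\le N\le T\le2^{2^k-1}$. Lemma 12 gives a program of value $N/2^{k+1}$ whose length and nominal rewards are at most $\sigma$.

We check the hypotheses of Lemma 13. Since $\gamma\ge1$, and $\lceil x\rceil\le3x/2$ for $x\ge2$,
$$s\le3(\gamma+1)K\Big(\frac{\sigma K}2\sum_v\frac1{E_v}\Big)^\gamma\le3(\gamma+1)K\Big(\frac{2^{k+2}\sigma K}{\tau_0}\Big)^\gamma\le\frac n2.$$
In particular $|V|\le n\le T$, so $K$ is large enough.

Let $m$ be the largest integer with $28\ell\,2^m\sigma\le T$. Since $56\ell\sigma\le2n\sigma\le T$, we have $1\le m\le\ell$. It follows that
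$$s+2m\le n\qquad\text{and}\qquad2s\sigma+14m2^m\sigma\le T.$$
Lemma 13 and the maximality of $m$ and $N$ now give
$$W\ge2^{m-1}\cdot\frac N{2^{k+1}}\ge\frac{T}{112\,\ell\sigma}\cdot\frac{\sigma}{2\cdot9^k\tau_0}\cdot\frac1{2^{k+1}},$$
which is (6). ∎

## 4. Exponential Perturbations on Distributive Lattices

The loss in Lemma 6 comes from translating the noise towards the edge of its support. An exponential variable can be translated upwards at the same cost everywhere. Lemma 5 shows that such translations are needed only on the boundary of the leader, so that is where we put the noise.

### 4.1 A Boundary Perturbation

> **Algorithm 2** Perturbed Leader with Boundary Noise
>
> 1. Input: a poset $P$ and a parameter $\eta>0$.
> 2. For each $p\in P$, draw independent exponential variables $r_p^+$ and $r_p^-$ of mean $1/\eta$. Set
> $$R(S)=-r^+\big(\max(S)\big)-r^-\big(\min(P\setminus S)\big).$$
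> 3. In round $t$, play the minimizer of $\Phi_t$ over $\mathcal L$.

In general $R$ is not modular, but it is always submodular. Indeed, for an ideal $S$,
$$-\mathbf 1[p\in\max(S)]=\mathbf 1[\text{some }q>p\text{ lies in }S]-\mathbf 1[p\in S],$$
$$-\mathbf 1[p\in\min(P\setminus S)]=\mathbf 1[\text{some }q<p\text{ lies outside }S]-\mathbf 1[p\notin S],$$
and both right-hand sides are submodular. Each round is therefore one submodular minimization.

If $P$ is an antichain, then $R(S)$ equals $\sum_{p\in S}(r_p^--r_p^+)$ plus a constant. The coefficients are independent Laplace variables, as stated in Theorem 2.

**Lemma 14** *In Algorithm 2, every $S\in\mathcal L$ satisfies*
$$\Pr[S_t=S_{t+1}=S]\ge\exp\big(-2\eta f_t(S)\big)\,\Pr[S_t=S].$$

**Proof** Take the weights $a$ of Lemma 5 for $f_t$ and $S$. Translate the noise by adding $a_p$ to $r_p^+$ for $p\in\max(S)$, and to $r_p^-$ for $p\in\min(P\setminus S)$. This lowers $R(S)$ by $a(\partial S)$.

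Let $U\in\mathcal L$ and $p\in\partial S\cap(S\triangle U)$. If $p\in\max(S)$, then $p\notin U$, so $r_p^+$ does not occur in $R(U)$. If $p\in\min(P\setminus S)$, then $p\in U$, so $r_p^-$ does not occur in $R(U)$. Hence $R(U)-R(S)$ rises by at least
$$a\big(\partial S\cap(S\triangle U)\big)\ge\max\{0,f_t(S)-f_t(U)\}.$$
The translation thus maps the event $\{S_t=S\}$ into $\{S_t=S_{t+1}=S\}$. It multiplies the density by $\exp(-\eta\,a(\partial S))\ge\exp(-2\eta f_t(S))$. ∎

In particular, the leader changes with probability at most $2\eta$ in each round, whatever the poset.

**Proof of Theorem 2** Let $D=\ln|\mathcal L|$. Distinct subsets of an antichain $Z$ generate distinct ideals, so
$$\mathbf E\big[\exp(\eta\,r^+(Z)/2)\big]=2^{|Z|}\le|\mathcal L|.$$
By Jensen's inequality,
$$\mathbf E\Big[\max_{S\in\mathcal L}r^+(\max(S))\Big]\le\frac2\eta\ln\sum_{S\in\mathcal L}2^{|\max(S)|}\le\frac{4D}\eta.$$
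The same bound holds for the $r^-$ term. Since $R\le0$, we get $\mathbf E[R(S^*)-R(S_1)]\le8D/\eta$. Lemmas 4 and 14 now give
$$\mathbf E[\mathrm{Regret}_T]\le2\eta\sum_{t=1}^T\mathbf E\big[f_t(S_t)^2\big]+\frac{8D}\eta.$$
The sum is at most $T$, so $\eta=2\sqrt{D/T}$ yields the first bound.

The sum is also at most $\mathrm{OPT}+\mathbf E[\mathrm{Regret}_T]$. For $\eta\le1/4$, rearranging gives
$$\mathbf E[\mathrm{Regret}_T]\le4\eta\Lambda+16D/\eta.$$
The choice $\eta=\min\{1/4,\,2\sqrt{D/\Lambda}\}$ yields the second bound. ∎

### 4.2 Optimality on Every Lattice

We combine the argument of Ben-David et al. (2009) for classes of finite Littlestone dimension with the following result.

**Theorem 15 (Linial and Saks, 1985)** *Every finite nonempty poset has an element that belongs to a fraction between $\beta$ and $1-\beta$ of its ideals, where $\beta=(3-\log_25)/4>1/6$.*

**Proof of Theorem 3** Let $d=\min\{T,\lceil\log_6|\mathcal L|\rceil\}$ and $q=\lfloor T/d\rfloor$. We play $d$ stages of $q$ rounds, followed by zero costs. We maintain a family of surviving ideals, initially $\mathcal L$.

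In each stage, choose an element $p$ that belongs to between $1/6$ and $5/6$ of the survivors. In each round of the stage, a fair coin selects the cost $\mathbf 1[p\in S]$ or $\mathbf 1[p\notin S]$. At the end of the stage, keep the survivors that contain $p$ or those that avoid it, whichever paid less, breaking ties arbitrarily.

The ideals containing $p$ correspond to the ideals of $P\setminus\{p':p'\le p\}$, and those avoiding $p$ are the ideals of $P\setminus\{p':p'\ge p\}$. So the survivors always correspond to the ideals of a subposet. After $j<d$ stages there are at least $|\mathcal L|/6^j>1$ of them, and Theorem 15 supplies the next element.

Any algorithm pays $q/2$ per stage in expectation. A final survivor pays $(q-|X|)/2$ in a stage, where $X$ is a sum of $q$ independent random signs. Khintchine's inequality gives $\mathbf E|X|\ge\sqrt{q/2}$. Since $q\ge T/(2d)$, the expected regret is at least $d\sqrt{q/8}\ge\sqrt{dT}/4$. The costs do not depend on the algorithm's choices, so some fixed outcome of the coins attains this bound. ∎

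## 5. Conclusions and Open Questions

For submodular costs, the shape of the noise determines the power of $n$ in the regret of the perturbed leader. Uniform noise loses the full factor $\sqrt n$ that the analysis of Hazan and Kale allows, up to logarithms. Exponential boundary noise is minimax optimal up to a constant on every distributive lattice.

We have not optimized the factor $\log^9T$ in Theorem 1. Can it be removed when $T$ is polynomial in $n$? The theorem also leaves open the dependence on $n$ when $T$ is exponentially large. Our counter has only finitely many values, and we do not know whether uniform noise eventually recovers the rate $O(\sqrt{nT})$.

## Appendix A. Additional Lemmas

### A.1 Proof of Lemma 4

Since the leader is unique,
$$\mathrm{ov}(\Phi_t,f_t)=f_t(S_t)+\min\Phi_t-\min\Phi_{t+1}.$$
This is zero if $S_t=S_{t+1}$, and it is always at most $f_t(S_t)$ because $f_t\ge0$. Summing over $t$ gives
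$$\sum_{t=1}^Tf_t(S_t)=\mathrm{Ov}+\min\Phi_{T+1}-R(S_1).$$
Since $S_1$ minimizes $R$, we have $\mathrm{OPT}+R(S_1)\le\min\Phi_{T+1}\le\mathrm{OPT}+R(S^*)$. Both inequalities follow. ∎

### A.2 Proof of Lemma 5

Let $X=\max(S)$. For $Z\subseteq X$, define
$$\psi(Z)=\min\{f(U):U\in\mathcal L,\ X\setminus Z\subseteq U\subseteq S\}.$$
This function is nonnegative and nonincreasing. Every ideal containing $X$ contains $S$, so $\psi(\emptyset)=f(S)$. If $U$ and $U'$ attain $\psi(Z)$ and $\psi(Z')$, then $U\cap U'$ is feasible for $Z\cup Z'$, and $U\cup U'$ is feasible for $Z\cap Z'$. Hence $\psi$ is submodular.

We apply the greedy rule of Edmonds (1970). List $X$ as $x_1,x_2,\dots$, let $X_i=\{x_1,\dots,x_i\}$, and set
$$a_{x_i}=\psi(X_{i-1})-\psi(X_i)\ge0.$$
Then $a(X)=f(S)-\psi(X)\le f(S)$. By submodularity,
$$\psi(Z)-\psi(\emptyset)=\sum_{x_i\in Z}\big[\psi(Z\cap X_i)-\psi(Z\cap X_{i-1})\big]\ge-a(Z).$$
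For every $U\in\mathcal L$, it follows that
$$f(S\cap U)\ge\psi(X\setminus U)\ge f(S)-a(X\setminus U).$$

Now reverse the order of $P$ and take complements. The same argument gives nonnegative weights on $Y=\min(P\setminus S)$ with $a(Y)\le f(S)$ and
$$f(S\cup U)\ge f(S)-a(Y\cap U).$$
Therefore
$$f(U)\ge f(S\cap U)+f(S\cup U)-f(S)\ge f(S)-a(X\setminus U)-a(Y\cap U).$$
Since $(X\setminus U)\cup(Y\cap U)=\partial S\cap(S\triangle U)$, the lemma follows. ∎
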